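# An Exponential Separation between Differential Dynamic Programming and Newton's Method for Unstable Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $N$-stage discrete-time optimal control problems, a Newton step and a sweep of differential dynamic programming (DDP) both cost $O(N)$ operations, and both iterations converge quadratically near a nonsingular minimizer. It is shown here that their total costs can nevertheless differ exponentially in $N$. A time-invariant problem with an analytic, strongly convex objective is given on which, from a specified common starting point, DDP attains accuracy $\epsilon$ in $O(\log\log(1/\epsilon))$ sweeps, uniformly in $N$. Newton's method, with any step lengths in $(0,1]$, needs $\Omega(2^{N/2})$ iterations to attain a fixed accuracy. The cause is open-loop instability. Near an equilibrium of a stabilizable system with positive-definite costs, DDP converges uniformly in $N$, and so does Newton's method if the linearized system has spectral radius below one. If the spectral radius exceeds one, an arbitrarily small random perturbation forces exponentially many evaluations on every method that uses the objective only inside a low level set. Further examples give an exponential lower bound for all methods that use only derivatives of the objective up to a fixed order, and a sharp linear bound for methods that also observe open-loop trajectories.

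**Key Words.** Unconstrained optimal control, Newton's method, differential dynamic programming, iteration complexity, lower bounds.

## 1. Introduction

Consider the Bolza objective function

$$J(u)=P(x_{N+1})+\sum_{i=1}^N l_i(x_i,u_i),\qquad x_1=a,\qquad x_{i+1}=f_i(x_i,u_i),\tag{1}$$

with $x_i\in\mathbb R^n$, $u_i\in\mathbb R^m$, and data of class $C^3$. The trajectory $z$ of $u$ has components $z_i=(x_i,u_i)$ and $z_{N+1}=x_{N+1}$. Put

$$H_i(p,z_i)=l_i(z_i)+(p,f_i(z_i)),\qquad A_i=\partial f_i/\partial x,\qquad B_i=\partial f_i/\partial u.$$

The costates satisfy $\psi_{N+1}=\nabla P$ and $\psi_i=\nabla_xH_i(\psi_{i+1},z_i)$. A control increment $v$ has a linearized trajectory $\zeta$, with $\zeta_i=(y_i,v_i)$, $y_1=0$, and $y_{i+1}=A_iy_i+B_iv_i$. The quadratic model of $J$ at $u$ is

$$\phi(v)=\langle\nabla J,v\rangle+\tfrac12\langle v,\nabla^2J\,v\rangle,\tag{2a}$$

where

$$\langle\nabla J,v\rangle=(\nabla P,y_{N+1})+\sum_i(\nabla l_i,\zeta_i),\tag{2b}$$

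$$\langle v,\nabla^2J\,v\rangle=(y_{N+1},\nabla^2P\,y_{N+1})+\sum_i(\zeta_i,\nabla^2_{zz}H_i(\psi_{i+1},z_i)\zeta_i).\tag{2c}$$

Dunn and Bertsekas (Ref. 1) derived these formulas and used them to compute the Newton step in $O(N)$ operations. Pantoja (Ref. 2) obtained the same algorithm independently.

The competing method is Mayne's DDP (Ref. 3), one sweep of which is as follows.

**Algorithm DDP**

*Step 1.* Given $u$ and its trajectory, put $p_{N+1}=\nabla P$ and $\theta_{N+1}=\nabla^2P$.

*Step 2.* For $i=N,\dots,1$, compute

$$q=\nabla_zH_i(p_{i+1},z_i),\qquad W=\nabla^2_{zz}H_i(p_{i+1},z_i)+Df_i^T\theta_{i+1}Df_i,\tag{3a}$$

$$\gamma_i=-W_{uu}^{-1}q_u,\qquad \Gamma_i=-W_{uu}^{-1}W_{ux},\tag{3b}$$

$$p_i=q_x+\Gamma_i^Tq_u,\qquad \theta_i=W_{xx}+W_{xu}\Gamma_i.\tag{3c}$$

*Step 3.* Starting from $x_1'=a$, compute

$$u_i'=u_i+\gamma_i+\Gamma_i(x_i'-x_i),\qquad x'_{i+1}=f_i(x_i',u_i').\tag{3d}$$

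The sweep is well posed if every $W_{uu}$ is positive definite. It becomes the Newton step if $\psi_{i+1}$ replaces $p_{i+1}$ in $W$ and the linearized dynamics replace $f_i$ in (3d).

Murray and Yakowitz (Ref. 4) proved that DDP converges quadratically for fixed $N$, and argued that it is much cheaper than Newton's method. Reference 1 refuted this as far as a single iteration is concerned, and interpreted DDP as an approximation to Newton's method. The number of iterations remained to be compared. Later work includes arguments and experiments in favor of DDP (Ref. 5), a comparison of asymptotic rates (Ref. 6), convergence bounds with constants that depend on $N$ (Ref. 7), and further numerical studies (Ref. 8). It is also well known that instability makes $J$ ill conditioned, which is one motive for multiple shooting (Refs. 9 and 10). Conditioning alone does not decide the matter, since Newton's method is affine invariant. To my knowledge, no separation of the two iteration counts as functions of $N$ has been proved.

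The present paper establishes an exponential separation. Section 2 shows that, under uniform smoothness, stabilizability, and coercivity conditions, DDP has a radius and a rate of convergence independent of $N$. Section 3 gives exponential lower bounds for Newton's method. The first concerns a strongly convex example and all step lengths in $(0,1]$. The second concerns the usual safeguarded variants, near any unstable equilibrium that satisfies a curvature condition. Section 4 removes the curvature condition at the price of a small random perturbation, and then gives examples that defeat much larger classes of methods.

The Riccati estimates in Section 2 are of a known kind (cf. Ref. 11). Slow progress along a narrow curved valley is the mechanism in Jarre's analysis of Nesterov's Chebyshev–Rosenbrock function (Ref. 12), and hidden valleys were used for oracle lower bounds by Vavasis (Ref. 13).

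Arithmetic is exact throughout. The positive constants $c$ and $C$ may change from line to line. Neither they nor the constants implied by $O(\cdot)$ depend on $N$.

## 2. Convergence of DDP Uniformly in the Number of Stages

Let $\xi$ be an extremal of $J$, with trajectory $z^*$ and costates $\psi^*$, and evaluate $A_i,B_i$ on $z^*$. For $M>1$, call $\xi$ *$M$-regular* if the following conditions hold.

**(H1)** Within unit distance of $z^*_i$, the derivatives of $f_i$, $l_i$, and $P$ of orders one to three are bounded by $M$.

**(H2)** There are matrices $K_i$, with $\|K_i\|\le M$, such that

$$\|(A_{j-1}+B_{j-1}K_{j-1})\cdots(A_i+B_iK_i)\|\le M(1-1/M)^{j-i},\qquad i<j.$$

**(H3)** $\langle v,\nabla^2J(\xi)v\rangle\ge\|\zeta\|_2^2/M$ for all $v$.

For fixed $N$, every extremal with a positive-definite Hessian is $M$-regular for some $M$. In the following derivation, all constants depend only on $M$.

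Since $\nabla_uH_i=0$ on $z^*$,

$$\psi_i^*=(A_i+B_iK_i)^T\psi^*_{i+1}+\nabla_xl_i+K_i^T\nabla_ul_i.\tag{4}$$

Hence the costates are bounded, and so are the coefficients of the form (2c).

Restrict that form to the stages $i\ge k$, and minimize it over linearized trajectories with $y_k=y$. The feedback $K_i$ supplies one such trajectory, of $\ell^2$-norm at most $C|y|$. Any other differs from it by a trajectory with $y_k=0$, and (H3) applies to this difference after extension by zero. The minimizer is therefore unique and has norm at most $C|y|$.

By backward induction, the minimum is $(y,\theta_k^*y)$ and is attained by $v_i=\Gamma_i^*y_i$, where stars denote the output of (3) at $\xi$. In this induction $p_i^*=\psi_i^*$. Also $W^*_{uu}\succeq I/M$, because $(v_k,W_{uu}^*v_k)$ is the minimum when $y_k=0$ and $v_k$ is prescribed. Thus $\theta_i^*$ and $\Gamma_i^*$ are bounded.

Along a minimizer, the tail sums $S_j=\sum_{i\ge j}|y_i|^2$ obey $S_j\le C|y_j|^2=C(S_j-S_{j+1})$, so they decay geometrically. With $E_i=A_i+B_i\Gamma_i^*$, there is consequently an $\eta\in[1/2,1)$ such that

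$$\|E_{j-1}\cdots E_i\|\le C\eta^{3(j-i)}.\tag{5}$$

Now let $z$ be a trajectory with $e=\|z-z^*\|_\infty$ small, and put

$$e_i=\max_j\eta^{|i-j|}|z_j-z_j^*|.$$

Then $e_j\le\eta^{-|i-j|}e_i$. By (5), for $k=1,2$, a forward recursion with coefficients $E_i$ and data $O(e_i^k)$ has a solution that is $O(e_i^k)$. The same holds for backward recursions with coefficients $E_i^T$, or with the maps $\theta\mapsto E_i^T\theta E_i$. This observation will be used three times.

First, put $\Delta p_i=p_i-\psi_i^*$, $\Delta\theta_i=\theta_i-\theta_i^*$, and $d_i=|\Delta p_i|+\|\Delta\theta_i\|$. Near the starred values, (3a)–(3c) is smooth in $(p_{i+1},\theta_{i+1})$ and Lipschitz in $z_i$. Since $q_u^*=0$, linearization gives

$$\Delta p_i=E_i^T\Delta p_{i+1}+O(e_i+d_{i+1}^2),$$

$$\Delta\theta_i=E_i^T\Delta\theta_{i+1}E_i+O(|\Delta p_{i+1}|+e_i+d_{i+1}^2).$$

If $d_j^2\le e_j$ for all $j>i$, these recursions, taken in turn, yield $d_i\le Ce_i$. For small $e$, this implies $d_i^2\le e_i$. By induction, the sweep is well posed, and $\Delta p_i$, $\Delta\theta_i$, and $\Gamma_i-\Gamma_i^*$ are $O(e_i)$.

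Second, put

$$\pi_i=p_i+\theta_i(x_i^*-x_i)-\psi_i^*,$$

which is $O(e_i)$. Both $z$ and $z^*$ satisfy the dynamics, so $Df_i(z_i)(z_i^*-z_i)=x_{i+1}^*-x_{i+1}+O(e_i^2)$. Taylor's formula then gives

$$q+W(z_i^*-z_i)=\begin{pmatrix}\psi_i^*+A_i^T\pi_{i+1}\\ B_i^T\pi_{i+1}\end{pmatrix}+O(e_i^2).\tag{6}$$

Multiply by $(I,\Gamma_i^T)$, and use $(I,\Gamma_i^T)W=(\theta_i,0)$, to get $\pi_i=E_i^T\pi_{i+1}+O(e_i^2)$. Since $\pi_{N+1}=O(e_{N+1}^2)$, it follows that $\pi_i=O(e_i^2)$. The lower block of (6) now reads

$$u_i^*=u_i+\gamma_i+\Gamma_i(x_i^*-x_i)+O(e_i^2).$$

Third, subtract this from (3d) to get $u_i'-u_i^*=\Gamma_i(x_i'-x_i^*)+O(e_i^2)$. As long as $|x_i'-x_i^*|\le e_i$,

$$x'_{i+1}-x^*_{i+1}=E_i(x_i'-x_i^*)+O(e_i^2).$$

Forward induction gives $|z_i'-z_i^*|\le Ce_i^2$ for all $i$. Since $\sum e_i^2\le C\|z-z^*\|_2^2$, one also has $\|z'-z^*\|_2\le Ce\|z-z^*\|_2$.

Finally, summation by parts shows that $J(u)-J(\xi)$ is the sum of the first-order Taylor remainders of $H_i(\psi_{i+1}^*,\cdot)$ and $P$ at $z^*$. It therefore equals half the form (2c) at $z-z^*$, up to $O(e\|z-z^*\|_2^2)$. The vector $z-z^*$ satisfies the linearized dynamics with a residual of norm $O(e\|z-z^*\|_2)$. By (H2), a correction of the same order removes this residual. Hence (H3) gives

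$$c\|z-z^*\|_2^2\le J(u)-J(\xi)\le C\|z-z^*\|_2^2.$$

This proves the following theorem.

**Theorem 2.1.** There are $e_0>0$ and $C$, depending only on $M$, with the following property. If $\xi$ is $M$-regular and $e=\|z-z^*\|_\infty\le e_0$, then the DDP sweep is well posed, and

$$\|z'-z^*\|_\infty\le Ce^2,\qquad 0\le J(u')-J(\xi)\le Ce^2[J(u)-J(\xi)].$$

After $k$ sweeps, the trajectory error is at most $2^{-2^k}$.

The main application is to *regulator problems*. These have $f_i=f$ and $l_i=l$, with $f,l,P$ vanishing at the origin and

$$l(x,u)\ge c_0(|x|^2+|u|^2),\qquad P(x)\ge c_0|x|^2,\qquad c_0>0.\tag{7}$$

The pair $(A,B)=Df(0)$ is assumed stabilizable; that is, $\rho(A+BK)<1$ for some $K$, where $\rho$ denotes spectral radius. For later use, the first stage may be changed to $f_1=f+h$, where the derivatives of $h$ of orders one to three are bounded by 1. Put

$$\Omega_\delta=\{u:J(u)\le\delta^2\}.$$

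By (7), $\|z\|_2\le C\delta$ on $\Omega_\delta$, and $J$ has a global minimizer. Let $\xi$ be any extremal in $\Omega_\delta$. For small $\delta$, (H1) holds, and so does (H2) with $K_i=K$. Equation (4) gives $\psi_i^*=O(\delta)$. Hence $\nabla^2_{zz}H_i\succeq c_0I$ and $\nabla^2P\succeq c_0I$, which gives (H3). For small $\delta$, DDP therefore converges to $\xi$ from all of $\Omega_\delta$, and $\xi$ is unique.

Suppose also that $\rho(A)<1$. On a small $\ell^2$-ball of fixed radius about $\xi$, the states then remain small in $\ell^2$, and the products $A_{j-1}\cdots A_i$ decay geometrically. Differentiate the dynamics three times, and use Young's convolution inequality with $\|\cdot\|_\infty\le\|\cdot\|_2$. This bounds the first three derivatives of $u\mapsto z$, and hence of $J$, in the $\ell^2$-norm. Since $\nabla^2J(\xi)\succeq c_0I$, the usual local estimates for Newton's method hold with constants independent of $N$.

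**Theorem 2.2.** For a regulator problem and all sufficiently small $\delta$, the following holds for every $N$, $a$, and $h$ such that $\Omega_\delta\ne\emptyset$. The global minimizer $\xi$ is the only extremal in $\Omega_\delta$. From any point of $\Omega_\delta$, DDP decreases $J$, and after $k$ sweeps both $\|z-z^*\|_\infty$ and $J-J(\xi)$ are at most $2^{-2^k}$. If $\rho(A)<1$, the same is true of Newton's method.

**Note 2.1.** Without uniform regularity, DDP can be the slower method. Let the state be $(s,t,d)$. Stage 1 sets $s=u_1$ and $t=u_1^2$, stage 2 sets $d=u_2$, and every stage after the first replaces $t$ by $2t-s^2$. Take $l_2=0$, $l_i=u_i^2/2$ otherwise, and $P=(d-t+s^2)^2/2$. Then $J=\|u\|_2^2/2$, and Newton's method terminates in one step. With $\beta=2^{N-1}$ and $\gamma_i$ damped by $\alpha\in(0,1]$, formulas (3) give

$$u_1'=u_1-\alpha u_1/(1+2\beta u_2),\qquad u_2'=(1-\alpha)u_2+\beta(u_1'-u_1)^2.$$

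Starting from $(1,0,\dots,0)$, sweeps that do not increase $J$ keep $0\le u_2\le1$. Each therefore moves $u_1$ by at most $\beta^{-1/2}$.

## 3. Lower Bounds for Newton's Method

### 3.1. A Strongly Convex Problem

Let the state be scalar, let $u_i=(w_i,s_i)\in\mathbb R^2$, and for $N\ge2$ consider

$$J(u)=\exp(x_{N+1})+\tfrac12\sum_i(w_i^2+s_i^2),\qquad x_1=\tfrac12,\qquad x_{i+1}=2x_i+w_i+\tfrac12s_i^2.\tag{8}$$

Put $b_i=2^{N-i}$, $\beta=b_1$, and $\kappa=|b|^2/\beta^2\in[1,4/3]$. The terminal state

$$X=\beta+\sum_i b_i(w_i+\tfrac12s_i^2)$$

is convex in $u$. Hence $\nabla^2J\succeq I$ everywhere, and the algorithm of Ref. 1 is always well posed. Write $\mu=\exp X$ and $\nu=\beta\mu$.

For $0\le\sigma\le1$, define $u^\sigma$ by taking $s=(\sigma,0,\dots,0)$ and minimizing over $w$. The choice $\sigma=0$ gives the minimizer $\xi$, whose data are starred. At $u^\sigma$ one has $w=-\mu b$, and therefore

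$$\kappa\nu+\beta^{-1}\log(\nu/\beta)=1+\sigma^2/2.$$

The left side has slope at least 1 in $\nu$, and is less than 1 when $\kappa\nu<1$. Also, $\beta^{-1}\log(4\beta/3)\le1/2$. It follows that, at $u^\sigma$,

$$1\le\kappa\nu\le2,\qquad 0\le\nu-\nu^*\le\sigma^2/2,\qquad -N\le X\le0,\qquad J\le4.\tag{9}$$

Consider Newton's method started at $u^\sigma$. The variables $s_2,\dots,s_N$ remain zero, so write $s$ for $s_1$, and put $d=-(b,w)/\beta$. It will be shown that every step of length $\alpha\in(0,1]$ preserves the conditions

$$s\ge0,\qquad s^2\le d\le\kappa\nu,\tag{10}$$

which hold initially by (9).

Let $(v,t)$ be the Newton increment of $(w,s)$, and let $y=(b,v)+\beta st$ be the linearized increment of $X$. Newton's equations are

$$v=-w-\mu(1+y)b,\qquad t=-s\,\frac{1+\nu(1+y)}{1+\nu}.\tag{11}$$

With $D=1+\beta\kappa\nu+\beta s^2\nu/(1+\nu)$, they give

$$Dy=\beta(d-\kappa\nu-s^2),\qquad D(1+y)=1+\beta d-\beta s^2/(1+\nu).$$

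Thus (10) implies $-1<y\le0$, and then (11) implies $0\le s'\le s$. The new terminal state is exactly

$$X'=X+\alpha y+\tfrac12\beta(s'-s)^2.\tag{12}$$

The definition of $y$ gives

$$d'=d-\alpha y/\beta-s(s-s')\ge d-(s^2-s'^2)\ge s'^2,$$

while (11) and (12) give

$$d'=(1-\alpha)d+\alpha\kappa\nu(1+y)\le\kappa\nu(1+\alpha y)\le\kappa\nu\exp(\alpha y)\le\kappa\nu'.$$

Hence (10) persists.

Suppose that $J-J(\xi)\le\sigma^2/8$ after $T$ steps, with $\sigma>0$. Strong convexity gives $s\le\sigma/2$, and (9) gives $J\le5$, so $X\le2$. Sum (12) over the $T$ steps, and use $\alpha y\ge-1$ and the Cauchy–Schwarz inequality. The result is

$$N+2\ge-T+\beta\sigma^2/(8T).$$

Consequently,

$$T\ge\tfrac14\sigma2^{N/2}-N-2.\tag{13}$$

Now consider DDP. Suppose that $s_i=0$ and $w_i=-\hat\mu b_i$ for $i\ge2$, as is the case at $u^\sigma$. Put $G_i=\sum_{j\ge i}b_j^2$, so that $\beta^2/4\le G_2\le\beta^2/3$. Such a control is determined by the three numbers $Y=(w_1,s,X-X^*)$, because

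$$x_2=1+w_1+s^2/2,\qquad \beta\hat\mu=\beta(\beta x_2-X)/G_2.$$

On a neighborhood of $Y^*$ whose radius is independent of $N$, one has $\hat\mu>0$, and both $\|u-\xi\|_2$ and $J(u)-J(\xi)$ are $O(|Y-Y^*|)$.

At the stages $i\ge2$, the variable $s_i$ decouples in (3) and stays zero. The remaining recursion solves exactly the linear-quadratic problem with terminal cost $\mu(x-X+1)^2/2$. Its value functions are

$$V_i(x)=\frac{\mu(b_{i-1}x-X+1)^2}{2(1+\mu G_i)},\qquad 2\le i\le N+1.$$

In particular,

$$p_i=b_{i-1}\mu(1+\hat\mu G_i)/(1+\mu G_i)>0,$$

so the matrices $W_{uu}=\operatorname{diag}(1+\theta_{i+1},1+p_{i+1})$ are positive definite.

At stage 1, DDP takes a Newton step in $(w_1,s)$ for the function

$$\tfrac12(w_1^2+s^2)+V_2(1+w_1+s^2/2).\tag{14}$$

Here

$$V_2(x)=\frac{\theta_2}{2}\Big(x-\frac{X-1}{\beta}\Big)^2,\qquad \frac1{\theta_2}=\frac{G_2}{\beta^2}+\frac1{\beta\nu},\qquad \nu=\nu^*\exp(X-X^*).$$

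At $Y^*$, the Hessian of (14) is $\operatorname{diag}(1+\theta_2,1+\nu^*)$. Step 3 then produces a control of the same special form, with

$$X'=X-1+\nu^{-1}\,(dV_2/dx)(x_2').$$

By these formulas and (9), the sweep is a map $Y\mapsto Y'$ whose second derivatives are bounded, uniformly in $N$, on a neighborhood of $Y^*$ of fixed radius. Its first derivative vanishes at $Y^*$, by Theorem 2.1 applied to each fixed $N$. Hence $|Y'-Y^*|\le C|Y-Y^*|^2$. By (9), the initial error is at most $C\sigma$. This proves the main theorem.

**Theorem 3.1.** There is an absolute constant $\sigma>0$ such that the following holds for the strongly convex problem (8), for every $N\ge2$, and for the starting point $u^\sigma$.

(i) DDP is well posed, and after $k$ sweeps both $\|u-\xi\|_2$ and $J(u)-J(\xi)$ are at most $2^{-2^k}$.

(ii) For every sequence of step lengths in $(0,1]$, Newton's method needs at least $\frac14\sigma2^{N/2}-N-2$ iterations to attain $J(u)-J(\xi)\le\sigma^2/8$.

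**Note 3.1.** Part (ii) does not require $J$ to decrease. It covers the undamped iteration, backtracking, nonmonotone rules, and minimization over $\alpha\in(0,1]$.

### 3.2. Regulator Problems with a Curved Unstable Mode

For safeguarded methods, the same phenomenon occurs throughout $\Omega_\delta$ for a whole class of problems. Consider a regulator problem with $h=0$ that satisfies the following condition.

**(C)** $A$ has a simple real eigenvalue $\lambda_1>1$, larger in modulus than all its other eigenvalues, with left eigenvector $\bar p$. Moreover,

$$f(z)=Ax+Bu+g(\Pi z)$$

for some matrix $\Pi$, where $g(0)=0$, $Dg(0)=0$, and the Hessian of $(\bar p,g)$ at 0 is positive definite.

Fix $1<\lambda<\bar\lambda<\lambda_1$. Choose state coordinates in which $\bar p$ is the first unit vector and $A=\operatorname{diag}(\lambda_1,A')$, with $\|A'\|<\lambda_1$. Along the trajectory of $u\in\Omega_\delta$, define

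$$\bar p_{N+1}=\bar p,\qquad \bar p_i=A_i^T\bar p_{i+1},\qquad L_i=|\bar p_i|.$$

Let $\mathcal K_\tau$ be the cone of vectors $(p^1,p')$ with $|p'|\le\tau p^1$. Take $\tau\le1/4$ small, and then $\delta$ small. Every $A_i^T$ preserves $\mathcal K_\tau$ and $\mathcal K_1$, and lengthens the vectors in $\mathcal K_\tau$ by at least the factor $\bar\lambda$. Hence

$$\bar p_i\in\mathcal K_\tau,\qquad L_i\ge\bar\lambda L_{i+1},\qquad \|A_{j-1}\cdots A_i\|\le CL_i/L_j.\tag{15}$$

To verify the last bound, let $e$ be a unit vector. The vectors $\bar p_j/L_j\pm e/4$ lie in $\mathcal K_1$. Their images under $(A_{j-1}\cdots A_i)^T$ lie in $\mathcal K_1$ and sum to $2\bar p_i/L_j$, so each image is $O(L_i/L_j)$.

Since $\sum_j1/L_j\le C$, it also follows that $|\psi_i|\le C\delta L_i$.

Let $u'=u+v$ lie in $\Omega_\delta$ as well, and put

$$Q=\sum_iL_{i+1}|\Pi(z_i'-z_i)|^2,\qquad D_i=x_i'-x_i-y_i.$$

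Then $D_1=0$ and $D_{i+1}=A_iD_i+R_i$, where $R_i$ is the first-order Taylor remainder of $f$. By (C),

$$|R_i|\le C|\Pi(z_i'-z_i)|^2,\qquad (\bar p_{i+1},R_i)\ge cL_{i+1}|\Pi(z_i'-z_i)|^2.$$

Therefore $|D_j|\le CQ/L_j$ and $(\bar p,D_{N+1})\ge cQ$. These estimates give

$$|y_{N+1}|\ge cQ-C\delta,\qquad \sum_iL_{i+1}|\Pi\zeta_i|^2\le C(Q+Q^2).$$

In (2), the terms coming from $l$ and $P$ total at least

$$c\|\zeta\|_2^2-C\delta\|\zeta\|_2\ge\tfrac12c|y_{N+1}|^2-C\delta^2.$$

The terms containing $\psi$ total at least $-C\delta(Q+Q^2)$. For small $\delta$, it follows that

$$\phi(v)\ge cQ^2-C\delta^2.$$

Thus $\phi(v)\le0$ forces $Q\le C\delta$. For each fixed stage $i$, this implies

$$|\Pi(z_i'-z_i)|\le C_i\lambda^{-N/2}.\tag{16}$$

Suppose instead that the whole segment $u+tv$, $0\le t\le1$, lies in $\Omega_\delta$. Put $F(t)=(\bar p,x_{N+1}(u+tv))$. Differentiating the dynamics twice, and applying (15) at each $t$, gives

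$$F''=\sum_j(\bar p_{j+1},D^2f[\dot z_j,\dot z_j])\ge c\bar\lambda^{N-i}|\Pi\dot z_i|^2.$$

On the other hand,

$$\int_0^1t(1-t)F''\,dt=F(0)+F(1)-2\int_0^1F\,dt\le C\delta.$$

By the Cauchy–Schwarz inequality, the integral of $|\Pi\dot z_i|$ over $[\bar\lambda^{-N},1-\bar\lambda^{-N}]$ is at most $C_i\sqrt N\,\bar\lambda^{-N/2}$. On the two end intervals, $|\dot z_i|\le C_i$. Hence (16) holds again.

**Theorem 3.2.** Let a regulator problem with $h=0$ satisfy (C), let $1<\lambda<\lambda_1$, and let $\delta$ be sufficiently small. Consider any sequence in $\Omega_\delta$ such that each step either does not increase the quadratic model (2a), or follows a segment contained in $\Omega_\delta$. Then, for each fixed $i$, moving $\Pi z_i$ by a distance $\Delta$ requires at least $\Delta\lambda^{N/2}/C_i$ steps, where $C_i$ is independent of $N$.

**Note 3.2.** The first alternative includes all steps

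$$v=-\alpha(\nabla^2J+\Lambda)^{-1}\nabla J,\qquad 0<\alpha\le2,\quad \Lambda\succeq0,\quad \nabla^2J+\Lambda\succ0,$$

and hence the stagewise shifts proposed in Note 2.1 of Ref. 1. It also includes trust-region steps in any norm and cubic regularization steps. The second alternative includes any descent direction, with a line search that stops at or before the first local minimizer.

**Note 3.3.** Condition (C) holds for $x_{i+1}=F(x_i)+u_i$ with scalar state whenever $F(0)=0$, $F'(0)>1$, and $F''(0)\ne0$. For example, take $F(x)=2x+x^2$, $l=x^2+u^2$, $P=x^2$, and $a=0$. Start at $(s,-2s-s^2,0,\dots,0)$, with $s>0$ small and fixed. DDP converges as in Theorem 2.2, while the methods of Theorem 3.2 need at least $c(1.4)^N$ steps to halve the error in $u_1$.

In the same example, with $N\ge3$, take $u=(0,\dots,0,-\epsilon)$. The form (2c) has the value $12-2^N\epsilon$ at $v=(1,-2,0,\dots,0)$. The backward recursion of Ref. 1 thus loses positive definiteness within distance $O(2^{-N})$ of the minimizer. The use of $p$ instead of $\psi$ in (3a) is what prevents this.

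## 4. Lower Bounds for General Methods

The methods considered here choose trial controls adaptively and possibly at random. They may know everything about the problem except the random functions introduced below. A returned control counts as a trial.

Fix an integer $r\ge3$. Let $\tau$ be a smooth nondecreasing function, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. For $k\ge1$ and $1\le j\le2^k$, let $a_{kj}$ be independent and uniform on $[-1,1]$. Put $a_{k0}=0$ and

$$\omega(s)=c_r\sum_{k\ge1}2^{-k(r+1)}\sum_{j=1}^{2^k}(a_{kj}-a_{k,j-1})\,\tau(2^ks-j+1).\tag{17}$$

For a suitable $c_r>0$, the function $\omega$ is of class $C^r$, and it and its first $r$ derivatives are bounded by 1. It vanishes for $s\le0$.

Call $a_{kj}$ *visible from $t$* if $(j-1)2^{-k}\le t$. The visible coefficients determine $\omega$ and its first $r$ derivatives on $(-\infty,t]$.

Suppose that $0\le t<t+d\le\min(s,1)$, and choose $k$ with $d/6<2^{-k}\le d/3$. The $k$th inner sum in (17) is a convex combination of at most two coefficients. Neither is visible from $t$, and one has weight at least $1/2$. Hence, given the coefficients visible from $t$,

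$$\omega(s)\text{ has a conditional density bounded by }Cd^{-(r+1)}.\tag{18}$$

Now suppose that each trial specifies a number $s$ and a set $I$ of diameter at most $\Delta$. Call the trial a *hit* if $\omega(s)\in I$. Assume that a miss receives an answer determined by the trial alone, and that a hit receives an answer determined by the trial and $\omega(s),\dots,\omega^{(r)}(s)$.

Compare a run of $T$ trials with a modified run, in which trial $j$ is answered as a miss whenever $s\ge j/T$. In the modified run, trial $j$ depends on $\omega$ only through the coefficients visible from $(j-1)/T$. By (18), it is a true hit with $s\ge j/T$ with probability at most $CT^{r+1}\Delta$. The two runs agree until such an event occurs. The probability of any hit with $s\ge1$ is therefore at most $CT^{r+2}\Delta$. The Borel–Cantelli lemma now yields the following statement.

**Lemma 4.1.** Suppose that one such run is made for each $N$, with $\Delta=O(\lambda^{-N})$ and $\lambda>1$. With probability one, for all large $N$, none of the first $\lambda^{N/(r+3)}$ trials is a hit with $s\ge1$.

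### 4.1. Arbitrary Unstable Regulator Problems

A *level method* receives $J$ and its derivatives up to order $r$ at each trial point in $\Omega_\delta$. At any other point, it learns only that $J>\delta^2$. Backtracking, trust-region, and adaptive regularization methods started in $\Omega_\delta$ are of this kind if they reject increases of $J$ and then rescale their parameter by a fixed factor. They may use Newton, quasi-Newton, or higher-order models.

Take a regulator problem of class $C^r$, with $a=0$ and $1<\lambda<\rho(A)$. Choose coordinates in which $A=\operatorname{diag}(A^+,A^-)$, where $A^+$ carries the eigenvalues of largest modulus, and its least singular value exceeds both $\lambda$ and $\|A^-\|$. Every matrix close to $A$ preserves the cone $|x^-|\le|x^+|$ and multiplies $|x^+|$ there by at least $\lambda$. Let $e^+$ be a unit vector in the first block.

Choose a small nonzero $b\in\mathbb R^m$. The starting control has $u_1=b$, followed by $u_i=Kx_i$. Its cost is at most $C|b|^2\le\delta^2$. Perturb the first stage by

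$$h(x,u)=\epsilon\,\omega(s(u))\,e^+,\qquad s(u)=2-2(u,b)/|b|^2.\tag{19}$$

This perturbation is independent of $N$, is as small in $C^r$ as desired, and leaves the starting trajectory unchanged. Taking $u_1=0$, followed by feedback, shows that $\min J\le C\epsilon^2$.

For a trial $u$, let $I$ be the set of values of $\omega(s(u_1))$ that would give $J(u)\le\delta^2$. Two such values $t,t'$ produce trajectories that stay within $C\delta$ of the origin and differ at stage 2 by $\epsilon(t-t')e^+$. Their difference is propagated by averaged Jacobians close to $A$. Hence

$$\epsilon|t-t'|\lambda^{N-1}\le C\delta.$$

Furthermore, $J(u)\le c_0|b|^2/4$ implies that $u\in\Omega_\delta$ and $|u_1|\le|b|/2$. Such a trial is a hit with $s(u_1)\ge1$. Lemma 4.1 and Theorem 2.2 now apply.

**Theorem 4.1.** Consider any regulator problem of class $C^r$ with $a=0$ and $1<\lambda<\rho(A)$, perturbed by (19). Let $\delta$, $|b|$, and $\epsilon$ be sufficiently small, in that order. From the starting control above, DDP attains $J\le c_0|b|^2/4$ in a number of sweeps independent of $N$. For each level method, with probability one, the same task takes more than $\lambda^{N/(r+3)}$ trials for all large $N$.

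### 4.2. Unrestricted Use of the Objective Function

The level restriction can be removed on a particular problem. Put $g(u)=\epsilon\omega(4u-1)$, with $\epsilon$ so small that $|g|,|g'|,|g''|\le1/100$. Let the state be $(x,t)\in\mathbb R^2$, let $l_i=u_i^2/2$, and set

$$(x_2,t_2)=(g(u_1),u_1),\qquad (x_{i+1},t_{i+1})=(2x_i+u_i,t_i),\quad i\ge2,\tag{20a}$$

$$P(x,t)=F(x)-\chi(x)t.\tag{20b}$$

Here $F$ and $\chi$ are smooth and even. The function $F$ is nondecreasing in $|x|$, equals $x^2/2$ for $|x|\le2$, and is constant for $|x|\ge3$. The function $\chi$ is nonincreasing in $|x|$, equals 1 for $|x|\le1$, vanishes for $|x|\ge2$, and has $|\chi'|\le2$. The objective is coercive, and $J\ge-1/2$.

Let $N\ge5$, $\beta=2^{N-1}$, and $G=\sum_{i\ge2}4^{N-i}=(\beta^2-1)/3$. At an extremal, $u_i=-2^{N-i}P_x$ for $i\ge2$. With $X=x_{N+1}$, it follows that

$$X=\beta g(u_1)-GP_x,\qquad u_1=\chi(X)-\beta P_xg'(u_1).\tag{21}$$

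If $|X|\ge3$, then $u=0$ and $X=0$, which is a contradiction. Thus $|X|<3$, and (21) gives $|\beta P_x|\le1$ and $|u_1-\chi(X)|\le1/100$.

If $|X|\ge2$, then $g(u_1)=0$ and $X=-GF'(X)$, contrary to $XF'(X)\ge0$. If $1\le|X|\le2$, then $|P_x|\ge0.98$, contrary to $|\beta P_x|\le1$. Hence $|X|<1$, and (21) reduces to

$$u_1-1+\theta g(u_1)g'(u_1)=0,\qquad \theta=\beta^2/(1+G)\le3.$$

The left side is strictly increasing, so the extremal is unique.

At $u=0$, the backward pass of DDP produces the stage-2 value function $\theta x^2/2-t$, and then $u_1'=1$. The forward pass ends at $X=\beta g(1)/(1+G)$, where $P$ agrees with its quadratic model. The new cost is $-1/2+\theta g(1)^2/2<-0.499$.

Call a trial a hit if $|X|\le3$. This confines $\omega(4u_1-1)$ to an interval of length $6/(\epsilon\beta)$. Near a miss, $J$ equals $\|u\|_2^2/2$ plus a known constant. Finally, $J<-3/8$ requires $|X|<2$ and $u_1>1/2$. Lemma 4.1 therefore applies with $\lambda=2$.

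**Theorem 4.2.** For $N\ge5$, the objective of problem (20) is coercive, is bounded below by $-1/2$, and has exactly one extremal. One DDP sweep from $u=0$ attains $J<-0.499$. For each method that learns about the problem only from $J$ and its derivatives up to order $r$, with probability one, attaining $J<-3/8$ takes more than $2^{N/(r+3)}$ trials for all large $N$.

### 4.3. Methods That Observe Open-Loop Trajectories

An *open-loop method* submits a complete control sequence at each trial. It receives the trajectory, together with the derivatives up to order $r$ of all stage functions along it. Such a method can reproduce a DDP sweep in $N+1$ trials by determining one new control at a time. It remains to show that a factor of order $N$ is unavoidable.

Let $\chi$ now be a smooth function with values in $[0,1]$, equal to 1 for $|x|\le\delta$ and to 0 for $|x|\ge2\delta$. Let $\omega_2,\omega_3,\dots$ be independent copies of (17), and consider

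$$J=\tfrac12\sum_{i=2}^{N+1}x_i^2,\qquad x_2=u_1,\qquad x_{i+1}=2x_i+u_i+\epsilon\omega_i(\chi(x_i)),\quad i\ge2.\tag{22}$$

Choose $\epsilon\le\delta$ so that the first three derivatives of the last term are bounded by $1/2$.

The minimizer has zero states and costates. It is $M$-regular for an absolute constant $M$: take $K_i=-A_i$, and note that $\|v\|_2\le3\|y\|_2$. Start at $u^0=(2\delta,-2\delta,\dots,-2\delta)$, for which $x_i=2\delta$ for all $i\ge2$. For small $\delta$, Theorem 2.1 shows that one sweep gives $J\le J(u^0)/8$.

During a run of an open-loop method, let $t_i$ be the largest value of $\chi(x_i)$ encountered so far, initially 0. Generate each trial stage by stage, revealing the coefficients of $\omega_i$ that become visible from $t_i$. These determine all the answers, and the unrevealed coefficients remain independent and uniform. Let $d_i$ be the increase of $t_i$ in the current trial.

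Fix $k\ge1$, and stop at the first stage $i$, if any, with $d_i>2^{-k}$, before its new coefficients are revealed. Condition also on all $\omega_j$ with $j>i$. By (18), $x_{i+1}$ has density at most $C2^{k(r+1)}$.

The controls have already been submitted, so $x_j$ is a function of $x_{i+1}$ with slope at least $(3/2)^{j-i-1}$. Since $d_j>0$ requires $|x_j|<2\delta$,

$$\mathbb E\,\#\{j:d_j>2^{-k}\}\le1+\sum_{\ell\ge0}\min\{1,\,C2^{k(r+1)}(2/3)^\ell\}\le Ck.$$

It follows that

$$\mathbb E\sum_jd_j\le\sum_{k\ge1}2^{1-k}Ck\le C.$$

After $T$ trials, therefore, $\mathbb E\sum_it_i\le CT$.

A trial with $J\le J(u^0)/8=N\delta^2/4$ has at most $N/2$ states with $|x_i|>\delta$. It thus forces $\sum_it_i\ge N/2-1$. Markov's inequality completes the proof.

**Theorem 4.3.** For problem (22), with $\delta$ and then $\epsilon$ sufficiently small, one DDP sweep from $u^0$ attains $J\le J(u^0)/8$. Any open-loop method attains this within $T$ trials with probability at most $CT/N$, and $N+1$ trials always suffice.

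**Note 4.1.** In Theorem 4.3, DDP uses $O(N)$ stage evaluations. Every open-loop method that succeeds with probability $1/2$ needs $\Omega(N^2)$, however cheaply it solves its linear equations.

**Note 4.2.** The lower bounds do not apply to multiple shooting, which treats the states as independent variables, or to other methods that use feedback in the forward pass. For regulator problems, the borderline case $\rho(A)=1$ is not settled here.
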